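# Imperfect Measurements in the Dyson Brownian Motion Model: Joint Spectral Law and Crossover to Purification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $n$-level system, initially maximally mixed, in which random GUE or GOE observables are monitored at rate $\Gamma$ with additional dephasing of relative strength $x$. Gerbino, Le Doussal, Giachetti and De Luca solved the GUE model at $x=0$ and proposed an inverse-Wishart approximation for $x>0$. We prove three results on imperfect monitoring. First, for every $n$, $x$ and time $t$, the spectrum can be coupled to the matrix Kesten process with mean $\ell^1$ error $O(1/n+\min\{\Gamma t/n,1/(nx)\})$. Second, at fixed $x>0$ and $n\to\infty$, we determine the stationary joint law up to an error that vanishes in total variation. It differs from the fixed-trace inverse-Wishart law by an explicit interaction. Third, when $a=nx/4$ stays bounded and $\Gamma t/n$ stays bounded below, the law of the spectrum converges at rate $O(n^{-1/5})$, uniformly up to $t=\infty$. We do not obtain this crossover law in closed form. We show that its stationary entropy is $a\log(1/a)+O(a)$ at small $a$ and $\log(2a)+1+O(a^{-1}\log a)$ at large $a$.

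## 1. Introduction

Monitoring a quantum many-body system extracts information and tends to purify its state. Competition with unitary scrambling gives rise to measurement-induced phase transitions, and in the weakly monitored phase purification takes a time exponential in the volume [2]. Random matrices provide a tractable description of this phase. Gerbino, Le Doussal, Giachetti and De Luca [1] considered the monitoring of observables drawn afresh from the Gaussian unitary ensemble (GUE). For perfect measurements they found the joint eigenvalue law at every time and size. Related solutions appear in [3]. Scaling functions for the purification regime were obtained by replica methods in [4], and for real dynamics in [5].

These solutions assume that every outcome is recorded. Lost outcomes produce dephasing, of relative strength $x$, and the force on the eigenvalues is then no longer a gradient. In [1] this case was treated at large $n$ by neglecting the noise term that preserves the trace. What remains is the matrix Kesten process [6,7], which is solvable by free fermions in the unitary case and has an inverse-Wishart stationary law. Its infinite-particle limit was constructed in [8]. That process has no trace constraint and no Born weight, so these works do not determine the monitored spectrum. Three questions were left open in [1]: the dynamics at $x>0$ and finite $n$, the crossover at small $x$ and long times, and the orthogonal ensemble (GOE). We know of no later treatment of them for imperfect measurements.

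In this paper we analyze the full dynamics, for both the GUE and the GOE. We first enclose every eigenvalue between two Kesten processes, with an error bound valid for all $n$, $x$ and $t$ (Theorem 1). We then find the large-$n$ stationary joint law at fixed $x>0$ (Theorem 2). The neglected noise leaves the spectral density unchanged but alters the joint law at order one. Finally, we construct the scaling limit at $x=O(1/n)$ and $\Gamma t\gtrsim n$ (Theorem 3). This is exactly the region where the bound of Theorem 1 is not small, so these two theorems cover all parameters as $n\to\infty$. The consequences for the entropy are collected in Theorem 4.

## 2. The Model

Let $\beta=2$ for the GUE and $\beta=1$ for the GOE, and let $n\ge2$. We set
$$
s=\frac{4\Gamma t}{n},\qquad \kappa=\frac x4,\qquad a=n\kappa,\qquad \sigma^2=\frac2\beta .
$$
Let $H(s)$ be a Hermitian ($\beta=2$) or real symmetric ($\beta=1$) Brownian motion, with variance $s$ off the diagonal and $\sigma^2s$ on it. The state obeys
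$$
d\rho=\Big(\frac n4+a\Big)\Big(\frac{\mathbb 1}n-\rho\Big)ds+\frac12\{dH,\rho\}-\rho\operatorname{tr}(\rho\,dH),\qquad \rho(0)=\frac{\mathbb 1}n. \tag{1}
$$
For $\beta=2$ this is the equation of [1], without the Hamiltonian term, which does not affect the spectrum.

We write $\langle\cdot\rangle$ for Born averages and $\langle\cdot\rangle_0$ for averages over unbiased outcomes. The value $s=\infty$ denotes the stationary state, which is pure when $a=0$. The norm $\|\cdot\|_1$ is the $\ell^1$ norm of a vector or the trace norm of a matrix. Constants $C$ never depend on $n$.

## 3. Dynamics of the Spectrum

### 3.1 Equations for the Eigenvalues

As in [1], the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ satisfy
$$
d\lambda_i=\Big[R_i(\lambda)+\frac an-a\lambda_i\Big]ds+\lambda_i(\sigma\,dB_i-dM),\qquad R_i(\lambda)=\sum_{j\ne i}\frac{\lambda_i\lambda_j}{\lambda_i-\lambda_j}. \tag{2}
$$
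Here the $B_i$ are independent standard Brownian motions and $dM=\sigma\sum_j\lambda_jdB_j$. With $P_k=\sum_i\lambda_i^k$, Itô's formula gives
$$
d\log\lambda_i=\Big[\frac{R_i(\lambda)}{\lambda_i}+\frac a{n\lambda_i}-a-\frac{\sigma^2}2+\sigma^2\Big(\lambda_i-\frac{P_2}2\Big)\Big]ds+\sigma\,dB_i-dM. \tag{3}
$$
The generator acts on linear statistics by
$$
\mathcal L\sum_if(\lambda_i)=\sum_{i<j}\lambda_i\lambda_j\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}+a\sum_i\Big(\frac1n-\lambda_i\Big)f'(\lambda_i)+\frac{\sigma^2}2\sum_i\lambda_i^2f''(\lambda_i)(1-2\lambda_i+P_2). \tag{4}
$$
Since $\lambda_i^2\le P_2\le1$, we have $|\sigma^2(\lambda_i-P_2/2)|\le1$ and $0\le1-2\lambda_i+P_2\le2$.

### 3.2 Unconstrained Variables

For a continuous adapted source $J\ge0$ and a constant $b$, consider
$$
dy_i=[R_i(y)+J-by_i]\,ds+\sigma y_i\,dB_i. \tag{5}
$$
In the variables $w_i=\log y_i$ the noise is additive, and
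$$
\frac{R_i(y)}{y_i}=\sum_{j\ne i}\frac1{e^{w_i-w_j}-1}.
$$
Up to a constant, this is the hyperbolic Dyson drift. For $\beta\ge1$ it gives a unique strong solution from every ordered initial point, with no collisions at positive times [9]. Adding a locally Lipschitz drift preserves these properties up to explosion. None of our processes explodes, because $\sum_i y_i$ has linear drift and the drift of $\sum_i\log y_i$ is bounded below. The same applies to (2).

The *Kesten process* $y^b$ is the solution of (5) with $J=a/n$ and $y_i(0)=1/n$. For $\beta=2$ its propagator is an explicit determinant [7]. For $a,b>0$ its stationary law is the inverse-Wishart density
$$
\frac1Z\prod_{i<j}|y_i-y_j|^\beta\prod_iy_i^{-\beta(n-1+b)-2}\,e^{-\beta a/(ny_i)}. \tag{6}
$$
Formula (4) holds for $y^a$ with the factor $1-2\lambda_i+P_2$ replaced by $1$. For $a>0$, the process (2) also has a stationary law, by the bounds of Appendix A. These stationary laws are unique, since the diffusions are elliptic on a connected chamber.

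In the variables $q_i=1/y_i$, minus the log-density of (6) has Hessian at least $\beta b\operatorname{diag}(q_i^{-2})$. For $b=a$, the Brascamp–Lieb inequality [10] therefore gives
$$
\operatorname{Var}F\le(\beta a)^{-1}\big\langle|\nabla F|^2\big\rangle. \tag{7}
$$
Throughout, $\nabla$ is the gradient in logarithmic variables.

A second choice in (5) represents the monitored dynamics exactly. Take $J=a\bar y$, $b=a$ and $y_i(0)=1$, where a bar denotes the average over $i$. Then $\bar y$ is a martingale of mean one. Weighting by it adds the drift $\sigma y_i/(n\bar y)$ to $B_i$, and $y/(n\bar y)$ then solves (3). Hence
$$
\langle\Phi(\lambda)\rangle=\big\langle\bar y\,\Phi\big(y/(n\bar y)\big)\big\rangle_0 . \tag{8}
$$

Our small parameter is
$$
\varepsilon=\frac1n+\min\Big(s,\frac1a\Big).
$$

**Lemma 1.** *For integers $k\ge1$, $\langle P_k(s)\rangle\le C_k\varepsilon^{k-1}$. For fixed $x>0$ and $k\in\mathbb Z$, every stationary moment of $p_k=\overline{(n\lambda)^k}$ stays bounded as $n\to\infty$. The latter statement also holds with $y^a$ in place of $\lambda$.*

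The proof is in Appendix A. We also need two monotonicity properties, of a kind familiar for Dyson Brownian motion [11].

**Lemma 2.** *(i) Let $y,y'$ be positive and strictly ordered. If $i$ maximizes $y_i/y_i'$, then $R_i(y)/y_i\le R_i(y')/y_i'$.*

*(ii) Let $y,y'$ solve (5) with $m$ particles and sources $J,J'$, with the same noise, initial point and $b\ge0$. Then*
$$
\mathbb E\|y(s)-y'(s)\|_1+b\int_0^s\mathbb E\|y-y'\|_1\le m\int_0^s\mathbb E|J-J'| .
$$

*Proof.* Part (i) holds because $1/(e^w-1)$ decreases on each half-line.

For (ii), the processes $(y_i-y_i')e^{-\sigma B_i}$ are differentiable, so $|y_i-y_i'|$ has no local time term. Put $\epsilon_i=\operatorname{sgn}(y_i-y'_i)$. The pair $i,j$ contributes to the drift of $\|y-y'\|_1$ the amount
$$
(\epsilon_i-\epsilon_j)\Big(\frac{y_iy_j}{y_i-y_j}-\frac{y'_iy'_j}{y'_i-y'_j}\Big).
$$
This is nonpositive, since $y_iy_j/(y_i-y_j)$ decreases in $y_i$ and increases in $y_j$ within the chamber. Localization and Fatou's lemma finish the proof. ∎

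### 3.3 Finite Time and Finite Size

**Theorem 1.** *Let $\beta\in\{1,2\}$, $n\ge2$, $x\ge0$ and $0\le s<\infty$. Drive the Kesten processes with the Brownian motions of (2). There is a random variable $\eta\ge0$ such that, at time $s$,*
$$
e^{-\eta}\,y_i^{a+2}\le\lambda_i\le e^{\eta}\,y_i^{a-2}\qquad\text{for all }i.
$$
*Moreover, with an absolute constant $C$,*
$$
\langle\eta\rangle\le C\varepsilon,\qquad\big\langle\|\lambda-y^a\|_1\big\rangle\le C\varepsilon .
$$
*If $a>2$, the stationary laws admit a coupling with the same properties.*

*Proof.* Define
$$
\eta=\sup_{0\le u\le s}\big[|M(s)-M(u)|-(s-u)\big],\qquad \delta_i=\log\lambda_i-\log y_i^{a-2}.
$$
By (3) and (5), $\delta_i+M$ is differentiable at positive times. Suppose that $\delta_i$ is maximal and positive. The difference of the repulsion terms is then nonpositive by Lemma 2(i), and so is the difference of the source terms. The derivative is therefore at most $-2+1=-1$. Integrating from the last time at which $\max_i\delta_i\le0$ gives $\max_i\delta_i(s)\le\eta$. The same argument gives the lower bound, and also $y^a\le y^{a-2}$.

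Let $Z(h)$ be the supremum of $|M(s)-M(u)|$ over $(s-h)_+\le u\le s$. The bracket of $M$ grows at rate $\sigma^2P_2$, and $P_2^2\le P_3$. The Burkholder–Davis–Gundy (BDG) inequality and Lemma 1 give $\langle Z(h)^4\rangle\le Ch^2\varepsilon^2$. Splitting the lag $s-u$ dyadically, we find
$$
\langle\eta\rangle\le\langle Z(\varepsilon)\rangle+\sum_{j\ge0}\frac{\langle Z(2^{j+1}\varepsilon)^4\rangle}{(2^j\varepsilon)^3}\le C\varepsilon .
$$

Next, $\lambda_i-y_i^{a-2}\le\eta\lambda_i$, while $\sum_i(\lambda_i-y_i^a)$ has mean zero. Thus
$$
\tfrac12\big\langle\|\lambda-y^a\|_1\big\rangle=\Big\langle\sum_i(\lambda_i-y^a_i)_+\Big\rangle\le\langle\eta\rangle+\Big\langle\sum_iy_i^{a-2}\Big\rangle-1=\langle\eta\rangle+2\int_0^se^{-(a-2)u}du .
$$
This is at most $C\varepsilon$ when $\varepsilon\le1/4$. For larger $\varepsilon$, the trivial bound $\langle\|\lambda-y^a\|_1\rangle\le2$ suffices.

For $a>2$, take a weak limit of the time-averaged joint laws of $(\lambda,y^{a-2},y^a,y^{a+2},\eta)$. The four spectra then have their stationary laws, and the bounds persist by Fatou's lemma. ∎

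## 4. Stationary State at Fixed $x>0$ and $n\to\infty$

In this section constants may depend on $x$. Let $\pi_n$ be the stationary law of $\ell=n\lambda$. Let $\nu_n$ be the inverse-Wishart law conditioned on the trace:
$$
\nu_n(d\ell)\propto\prod_{i<j}|\ell_i-\ell_j|^\beta\prod_i\ell_i^{-\beta(n-1+a)-2}e^{-\beta a/\ell_i}\;\delta\Big(\sum_i\ell_i-n\Big)\,d\ell .
$$
The inverse Marchenko–Pastur law of mean one is
$$
\mu(d\ell)=\frac{\kappa}{\pi\ell^2}\sqrt{d^2-(\ell-c)^2}\;d\ell,\qquad c=\frac{1+r^2}{1-r^2},\quad d=\frac{2r}{1-r^2},\quad r=\frac1{\sqrt{1+x/2}}.
$$
Let $f_k(\ell)=T_k\big((c-\ell)/d\big)$, where $T_k$ is the Chebyshev polynomial, and put
$$
N_k=\sum_if_k(\ell_i)-n\int f_k\,d\mu,\qquad \xi_k=\sqrt{\frac{2\beta}k}\,\Big[N_k-(\sigma^2-1)\frac{1+(-1)^k}4\Big].
$$
The trace constraint gives $\xi_1=0$, so we write $\xi=(\xi_k)_{k\ge2}$. Define
$$
K_{kl}=\frac{2\sqrt{kl}}{k+l}\,r^{k+l-2},\qquad k,l\ge2 .
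$$
This matrix is positive semidefinite, with trace $2/x$. Let $K_D$ be its restriction to $2\le k,l\le D$, and set
$$
\Phi_D=\det(1+K_D)^{-1/2}\exp\Big(\tfrac12\,\xi^{T}K_D(1+K_D)^{-1}\xi\Big).
$$

**Theorem 2.** *Fix $x>0$ and $\beta\in\{1,2\}$. Then*
$$
\lim_{D\to\infty}\ \limsup_{n\to\infty}\int\Big|\frac{d\pi_n}{d\nu_n}-\min(\Phi_D,D)\Big|\,d\nu_n=0. \tag{9}
$$
*In finite-dimensional distributions, $\xi$ converges to $\mathcal N(0,1+K)$ under $\pi_n$ and to $\mathcal N(0,1)$ under $\nu_n$. Moreover,*
$$
\|\pi_n-\nu_n\|_{TV}\longrightarrow\|\mathcal N(0,1+K)-\mathcal N(0,1)\|_{TV}\in(0,1).
$$

Equation (9) controls all bounded functions of the $n$ eigenvalues simultaneously. The correction is already visible in the purity. The Gaussian fluctuations of $n^2\operatorname{tr}\rho^2$ have variance $(1+r^2)d^4/(4\beta)$, whereas $\nu_n$ gives $d^4/(4\beta)$. Dividing an inverse-Wishart matrix by its trace does not repair this: by Section 4.3 it gives $(1+2r^2)d^4/(4\beta)$.

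### 4.1 Gaussian Fluctuations

Let $Q_n$ be the stationary law of $Y=ny^a$. For $k\ge1$, let $X_k$ be the expression $\xi_k$ evaluated at $Y$. Under $Q_n$, the sequence $X$ converges to independent standard Gaussians, a result of the classical type [12]. We use the dynamical method of [13], which treats $Q_n$ and $\pi_n$ together.

Use the time $\tau=ns$, and expand (4) around $n\mu$. By Appendix B, the term of order $n$ vanishes and the linear term is diagonal:
$$
dN_k=\Big[-\kappa kN_k+\tfrac12(\sigma^2-1)\,\overline{\ell^2f_k''}+\frac{E_k}n\Big]d\tau+dM_k .
$$
Here $E_k$ is a quadratic form in $N_1,\dots,N_{k-1}$ plus a polynomial in the $p_j$, with coefficients independent of $n$. The martingales have brackets
$$
d[M_k,M_l]=\sigma^2\;\overline{\ell^2\big(f_k'-\overline{\ell f_k'}\big)\big(f_l'-\overline{\ell f_l'}\big)}\;d\tau . \tag{10}
$$
For $Y$, the same equations hold without the two subtractions in (10).

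Integrate from $\tau=-\infty$ against $e^{\kappa k\tau}$. Lemma 1, BDG and induction on $k$ show that each $N_k$ is bounded in every $L^p$ as $n\to\infty$. Empirical averages of polynomials therefore converge in every $L^p$ to their $\mu$-integrals.

By Appendix B, the rate in (10) tends to $(\kappa/\beta)(k^2\delta_{kl}+kl\,r^{k+l-2})$ for $k,l\ge2$. The martingale central limit theorem shows that the $N_k$ are asymptotically jointly Gaussian. Their means are $(\sigma^2-1)(1+(-1)^k)/4$, and their covariances are
$$
\frac{k^2\delta_{kl}+kl\,r^{k+l-2}}{\beta(k+l)} .
$$
Thus $\xi\Rightarrow\mathcal N(0,1+K)$ under $\pi_n$. Under $Q_n$ the second term of the numerator is absent, and $X\Rightarrow\mathcal N(0,1)$.

### 4.2 A Bound on the Fisher Information

To compare the two laws, we give the monitored process a fluctuating trace. Let $u$ be the stationary solution of $du=-nu\,ds+dM$, and let $h_nQ_n$ be the law of $Y=e^u\ell$. By (3), $\log Y$ satisfies the equation of $\log(ny^a)$ with the additional drift
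$$
v_i=\frac{a(1-e^{-u})}{\ell_i}-nu+\sigma^2\Big(\lambda_i-\frac{P_2}2\Big).
$$
This drift is a smooth function of $Y$. By elliptic regularity, $h_n$ is smooth and positive in the open chamber.

BDG and Lemma 1 give $\|u\|_{L^p}\le C_p/n$. Since $P_2\le1$, the exponential moments of $u$ are bounded as well. Hence $\|1-e^{-u}\|_{L^4}\le C/n$. Together with the bound on $p_{-2}$, this yields $\langle|v|^2\rangle\le Cn$.

A classical estimate for invariant measures [14], whose proof we recall in Appendix C, now gives
$$
\int\big|\nabla\sqrt{h_n}\big|^2dQ_n\le\sigma^{-4}\big\langle|v|^2\big\rangle\le Cn. \tag{11}
$$

**Lemma 3.** *For every $D\ge1$ there are symmetric polynomials $F_{n,D}$ of degree at most $D$ in $q_i=1/Y_i$ such that, in $L^2(Q_n)$,*
$$
\|F_{n,D}\|\le1,\qquad\limsup_{n\to\infty}\big\|\sqrt{h_n}-F_{n,D}\big\|^2\le C/D .
$$

*Proof.* By Theorem 1 and Appendix C, there is a constant $L$ such that $Y_1\le L$ with $h_nQ_n$-probability tending to one. Let $0\le\chi\le1$ be a smooth function of $Y_1$, equal to $1$ below $L$ and to $0$ above $2L$. Then $F=\chi\sqrt{h_n}$ satisfies $\|F-\sqrt{h_n}\|\to0$.

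In the variables $q$, the law $Q_n$ is the Laguerre ensemble
$$
Q_n(dq)\propto\prod_{i<j}|q_i-q_j|^\beta\prod_i(q_ie^{-q_i})^{\beta a}\,dq .
$$
Since $q_i(\partial_{q_i}F)^2=Y_i(\partial_{\log Y_i}F)^2$, the bound (11) implies
$$
\mathcal E(F):=\frac1{\beta a}\int\sum_iq_i(\partial_{q_i}F)^2\,dQ_n\le C .
$$
The symmetric operator associated with this form is the Laguerre operator [15],
$$
\mathcal A=\frac1{\beta a}\sum_i\Big[q_i\partial_i^2+\Big(1+\beta a+\beta\sum_{j\ne i}\frac{q_i}{q_i-q_j}\Big)\partial_i\Big]-\sum_iq_i\partial_i .
$$
Its first part lowers the degree of symmetric polynomials. Hence $\mathcal A=-k$ on the symmetric polynomials of degree at most $k$ that are orthogonal to all those of lower degree. These eigenspaces span $L^2(Q_n)$, because $Q_n$ has exponential moments in $q$.

Let $F^{(k)}$ be the components of $F$. Integration by parts gives $\mathcal E(F,F^{(k)})=k\|F^{(k)}\|^2$. There is no boundary term: a cutoff at distance $\delta$ from the walls costs at most $O(\delta^{(\beta-1)/2})$ times the $L^2$ norm of $F$ in that layer, which tends to zero.

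Bessel's inequality for $\mathcal E$ now gives $\sum_kk\|F^{(k)}\|^2\le C$. Take $F_{n,D}=\sum_{k\le D}F^{(k)}$. ∎

### 4.3 From Fluctuations to the Joint Law

Call a sequence $Z_n(Y)$ *macroscopic with limit $Z$* if, under $Q_n$, the pair $(Z_n,X)$ converges in law to $(Z,X)$, where $Z$ is a measurable function of the limiting Gaussian sequence. Equivalently, $Z$ and all $Z_n$ with $n$ large can be approximated in probability, to any accuracy, by the same bounded continuous function of finitely many $X_k$. It follows that macroscopic sequences converge jointly. The property is also preserved by continuous maps and by approximation in probability.

*Step 1: $h_n$ is macroscopic along subsequences.* Let $\varphi$ be a Laurent polynomial. By (7), its standard $L^p$ version and Lemma 1, the centered sum $\sum_i\varphi(Y_i)$ has bounded moments of every order, and
$$
\limsup_n\operatorname{Var}\sum_i\varphi(Y_i)\le\frac1{\beta\kappa}\int\ell^2\varphi'^2\,d\mu .
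$$
Apply this to $\ell^{-k}$ minus a truncation of its Chebyshev series. It shows that the centered power sums $\zeta_k$ of $q$ are macroscopic, with limits linear in $X$. The limit of $(\zeta_1,\dots,\zeta_D)$ is a nondegenerate Gaussian, because $1,\ell^{-1},\dots,\ell^{-D}$ are linearly independent.

Write $F_{n,D}$ as a polynomial of degree at most $D$ in $\zeta_1,\dots,\zeta_D$. Its coefficients stay bounded. Otherwise, dividing by the largest one would produce a nonzero polynomial vanishing almost surely on a nondegenerate Gaussian vector.

From any subsequence, extract a further one along which the coefficients converge for every $D$. Then $F_{n,D}$ is macroscopic and $F_{n,D}^2$ is uniformly integrable. By Lemma 3, $h_n$ is macroscopic and uniformly integrable.

*Step 2: removing the trace.* Under $Q_n$, put $\ell=Y/\bar Y$ and call its law $\bar Q_n$. Let $e_k=\sqrt k\,r^{k-1}$, so that $\sum_{k\ge1}e_k^2=(1-r^2)^{-2}$. Taylor expansion and Appendix B give
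$$
n(\bar Y-1)=-\frac{\sigma rX_1}{1-r^2},\qquad\xi_k=X_k-e_kX_1+o(1)
$$
in probability. Also, $\zeta_1$ has limit $\sigma r\sum_{k\ge1}e_kX_k$. In the limit, therefore, $(\zeta_1,\xi)$ determines $X$. The limiting law of $\xi$ is $\mathcal N(0,1+ee^T)$, where $e=(e_k)_{k\ge2}$.

By homogeneity of the Laguerre density, $\sum_iq_i$ is independent of $\ell$. It has the Gamma law with rate $\beta a$ and shape $N=n+\beta an+\beta n(n-1)/2$.

By Step 1, $h_n$ can be approximated in $L^1(Q_n)$ by bounded uniformly continuous functions $G(\zeta_1,\xi_2,\dots,\xi_D)$. Conditioning on $\ell$ simply integrates out $\zeta_1$. Hence
$$
\bar h_n=\frac{d\pi_n}{d\bar Q_n}=\mathbb E_{Q_n}[h_n\mid\ell]
$$
is macroscopic and uniformly integrable, and its limit depends only on $\xi$. By Section 4.1, that limit must be the density of $\mathcal N(0,1+K)$ with respect to $\mathcal N(0,1+ee^T)$.

*Step 3: conditioning on the trace.* Let $t_0=N/(\beta a)$ and $\omega=\sum_i\ell_i^{-1}-t_0$. Integrating the scale out of (6) gives
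$$
\frac{d\nu_n}{d\bar Q_n}\propto\Big(1+\frac\omega{t_0}\Big)^Ne^{-\beta a\omega}\le1 .
$$
We have $\omega=\bar Y(t_0+\zeta_1)-t_0$ and $t_0/n\to(1-r^2)^{-1}$. Thus $\omega$ is macroscopic, with limit $\sigma r\,e\cdot\xi$. The displayed weight has limit $\exp[-\frac12(1-r^2)^2(e\cdot\xi)^2]$. Since
$$
(1+ee^T)^{-1}=1-(1-r^2)^2ee^T,
$$
this weight turns $\mathcal N(0,1+ee^T)$ into $\mathcal N(0,1)$.

As $K$ is positive semidefinite and of trace class, the Feldman–Hájek theorem shows that $\mathcal N(0,1+K)$ has a positive density $\Phi$ with respect to $\mathcal N(0,1)$. Steps 2 and 3 give, for every bounded continuous $G$ of finitely many coordinates,
$$
\int\Big|\frac{d\pi_n}{d\nu_n}-G(\xi)\Big|\,d\nu_n\longrightarrow\int|\Phi-G|\,d\mathcal N(0,1).
$$
The limit does not depend on the subsequence, so the full sequence converges.

By martingale convergence, $\Phi_D\to\Phi$ in $L^1$. Taking $G=\min(\Phi_D,D)$ proves (9). Taking $G=1$ gives the limiting distance and completes the proof of Theorem 2. ∎

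## 5. The Crossover Regime $x=O(1/n)$

Pad the spectrum with zeros, and view it in the complete separable space of nonincreasing probability sequences with the $\ell^1$ metric. Let $\Pi_n(a,s)$ be its law. We compare laws in the bounded Lipschitz distance $\operatorname{dist}$: the largest difference between the expectations of a $1$-Lipschitz function bounded by $1$.

**Theorem 3.** *Let $\beta\in\{1,2\}$. For every $a\ge0$ and $0<s\le\infty$ there is a law $\Pi(a,s)$ on this space with the following property. Given $a_1,s_0>0$, there is $C=C(a_1,s_0)$ such that*
$$
\sup_{0\le a\le a_1}\ \sup_{s_0\le s\le\infty}\operatorname{dist}\big(\Pi_n(a,s),\Pi(a,s)\big)\le Cn^{-1/5}.
$$
*The limits $n\to\infty$ and $s\to\infty$ commute.*

### 5.1 Small Eigenvalues

For $z>0$, let
$$
g(z)=\sum_i\frac{\lambda_i}{\lambda_i+z},\qquad F_z=\sum_i\log\Big(1+\frac{\lambda_i}z\Big)\in[0,1/z].
$$
Both summands are increasing and concave, so (4) gives
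$$
\mathcal LF_z\le-\tfrac12g(g-1)+\frac az,\qquad\mathcal Lg\le\frac az .
$$
In the stationary state, Jensen's inequality yields
$$
\langle g(z)\rangle\le1+\sqrt{2a/z}. \tag{12}
$$
At finite time, the first inequality bounds the average of $\langle g\rangle$ over $[s-h,s]$ by $1+\sqrt{2(a+1/h)/z}$. By the second, the value at time $s$ exceeds this average by at most $ah/z$. Choosing $h=\min(s_0,1)z^{1/3}$ gives
$$
\langle g(z)\rangle\le Cz^{-2/3}\qquad(z\le1,\ a\le a_1,\ s\ge s_0). \tag{13}
$$
For $i>k$ we have $\lambda_i\le1/k$. Therefore
$$
\Big\langle\sum_{i>k}\lambda_i\Big\rangle\le\frac2k\,\langle g(1/k)\rangle\le Ck^{-1/3}. \tag{14}
$$

### 5.2 Long Times

Stability of quantum filters has been studied extensively [16]. We need a bound independent of the dimension, which is proved in Appendix D.

**Lemma 4.** *For $a>0$ and $0\le s<s'\le\infty$, with an absolute constant $C$,*
$$
\operatorname{dist}\big(\Pi_n(a,s),\Pi_n(a,s')\big)\le C(1+s)e^{-as/2}.
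$$

At very small $a$ we use purification instead. By (2), the drift of $\theta=1-\lambda_1$ is at most $a-\theta$, so
$$
\langle\theta(s)\rangle\le e^{-s}+a. \tag{15}
$$

### 5.3 Comparison of Different Sizes

Assiotis and Mirsajjadi [8] used the exact consistency of the Kesten process under taking matrix corners. Here consistency fails, because the source depends on the full trace. We show that the resulting error is small.

Let $2\le m<n$. Consider the positive matrix process
$$
dZ=Z^{1/2}\,dH\,Z^{1/2}+a\Big(\frac{\operatorname{tr}Z}n\mathbb 1-Z\Big)ds,\qquad Z(0)=\mathbb 1 .
$$
Its eigenvalues $y$ solve (5) with $J=a\bar y$ and $b=a$, so (8) applies.

The brackets of its entries are $dZ_{ij}\,dZ_{kl}=[Z_{il}Z_{kj}+(\sigma^2-1)Z_{ik}Z_{jl}]\,ds$. They keep the same form in the $m\times m$ corner $Z'$. The eigenvalues $y'$ of $Z'$ therefore solve the $m$-particle equation (5), still with source $a\bar y$. Let $y''$ solve the $m$-particle equation with the same noise and initial point as $y'$, but with its own source $a\bar y''$. Through (8), $y''$ represents $\Pi_m(a,s)$.

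Given $y(s)$, the eigenvectors of $Z(s)$ are Haar distributed. With $\lambda=y/(n\bar y)$, we can write
$$
Z'/m=\bar y\sum_i\lambda_iv_iv_i^\dagger,
$$
where $v_i$ is $\sqrt{n/m}$ times the first $m$ coordinates of the $i$th eigenvector. The Gram matrix $(v_i^\dagger v_j)$ is $n/m$ times a uniformly random projector of rank $m$. Its diagonal entries have mean one, and
$$
\mathbb E\,|v_i^\dagger v_j-\delta_{ij}|^2\le2/m .
$$
On the diagonal this is the variance of a rescaled Beta variable. Off the diagonal it follows from the projector identity and symmetry.

It follows that $\langle|\bar y'-\bar y|\rangle_0\le\sqrt{2/m}$. Also $|\bar y'-\bar y''|\le\|y'-y''\|_1/m$. In Lemma 2(ii), the contribution of this last term cancels against the damping, and we obtain
$$
\big\langle\|y'/m-y''/m\|_1\big\rangle_0\le as\sqrt{2/m}.
$$

To compare $y'/m$ with $y/n$, keep the first $k$ terms of $\sum_i\lambda_iv_iv_i^\dagger$. The remainder is positive semidefinite, with conditional mean trace $\sum_{i>k}\lambda_i$. The retained part has the same nonzero eigenvalues as the $k\times k$ matrix $(\sqrt{\lambda_i\lambda_j}\,v_i^\dagger v_j)$. By Cauchy–Schwarz, the mean trace distance of that matrix from $\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ is at most $\sqrt{2k/m}$.

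The $\ell^1$ distance between ordered spectra is at most the trace distance between the matrices [17]. Using (8) and (14), we find
$$
\big\langle\|y'/m-y/n\|_1\big\rangle_0\le\sqrt{2k/m}+Ck^{-1/3}.
$$
If $\Phi$ is $1$-Lipschitz and bounded by $1$, then $y\mapsto\|y\|_1\Phi(y/\|y\|_1)$ is $3$-Lipschitz. Taking $k=\lceil m^{3/5}\rceil$, we conclude from (8) that
$$
\operatorname{dist}\big(\Pi_n(a,s),\Pi_m(a,s)\big)\le C\big(m^{-1/5}+s\,m^{-1/2}\big).
$$

*Proof of Theorem 3.* Take $m$ large and set $L=m^{1/4}$. For $s_0\le s\le L$, the last bound is $O(m^{-1/5})$.

For $s>L$, replace $s$ by $L$ at both sizes. This costs $O(m^{-1/5})$, by Lemma 4 if $a\ge m^{-1/5}$ and by (15) otherwise.

The laws are thus uniformly Cauchy at the stated rate, and completeness gives the limit. The two limits commute by this uniformity together with Lemma 4, or with (15) when $a=0$. ∎

## 6. Entanglement Entropy

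Let $S_1=-\operatorname{tr}\rho\log\rho$. The inverse Marchenko–Pastur prediction of [1] for its stationary mean is
$$
S_{\rm IMP}=\log n+1-\Big(1+\frac x2\Big)\log\Big(1+\frac2x\Big).
$$

**Theorem 4.** *Let $\beta\in\{1,2\}$.*

*(i) For all $n\ge2$ and $a\ge4$, with $\varepsilon=1/n+1/a$ and an absolute constant $C$,*
$$
\big|\langle S_1\rangle_{\rm stat}-S_{\rm IMP}\big|\le C\varepsilon\log(1/\varepsilon).
$$

*(ii) The mean entropy $\mathcal S(a,s)$ of $\Pi(a,s)$ is finite. Uniformly in $a\le a_1$ and $s_0\le s\le\infty$,*
$$
\big|\langle S_1\rangle-\mathcal S(a,s)\big|\le C(a_1,s_0)\,n^{-1/5}\log n .
$$

*(iii) The stationary crossover function satisfies*
$$
\mathcal S(a,\infty)=\begin{cases}a\log(1/a)+O(a),&a\to0,\\ \log(2a)+1+O(a^{-1}\log a),&a\to\infty.\end{cases}
$$

*Proof.* All three parts use the identity
$$
S_1=\int_0^\infty\Big[g(z)-\frac1{1+z}\Big]dz,\qquad0\le g(z)-\frac1{1+z}\le\frac{1-P_2}{z^2}. \tag{16}
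$$
Note also that $zg(z)$ is $1$-Lipschitz in $\ell^1$.

*(i)* First evaluate $g$ at the stationary $y^a$, and call its mean $G$. Then $G\le1/z$. Equation (4), applied to $F_z$, gives
$$
\langle g^2\rangle+AG-\frac{2a}z=(1-\sigma^2)\Big\langle\sum_i\frac{y_i^2}{(y_i+z)^2}\Big\rangle,\qquad A=2a\Big(1+\frac1{nz}\Big).
$$
The right side is at most $G$ in absolute value, and $\operatorname{Var}g\le G$ by (7). Let $g_*$ be the positive root of $g_*^2+Ag_*=2a/z$. Then $|G-g_*|\le2G/A\le1/(az)$.

Returning to $\lambda$, Theorem 1 gives $|\langle g\rangle-g_*|\le C\varepsilon/z$. The range $\varepsilon^3\le z\le1$ thus contributes an error $O(\varepsilon\log(1/\varepsilon))$ to (16).

For $z<\varepsilon^3$, both functions are at most $\min(n,1+\sqrt{2a/z})$, by (12) and the equation for $g_*$. For $z>1$, both lie within $C\varepsilon/z^2$ of $1/z$, by Lemma 1 and the same equation. These two ranges contribute $O(\varepsilon)$.

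Finally, with $u=g_*/n$, the equation for $g_*$ reads $nz=1/u-(1+2\kappa)/(u+2\kappa)$. Integrating the inverse function gives
$$
\int_0^\infty\Big[g_*-\frac1{1+z}\Big]dz=\log n+\int_0^1\Big[1-\frac{1+2\kappa}{u+2\kappa}\Big]du=S_{\rm IMP}.
$$

*(ii)* Apply Theorem 3 to $zg(z)$ for $1/n\le z\le n$. For smaller $z$ use (13), which passes to the limit law. For larger $z$ use the bound in (16).

*(iii)* The large-$a$ statement follows by letting $n\to\infty$ in (i).

For small $a$, recall that $\langle\theta\rangle\le a$. In (16), use (12) for $z<a$, the bound $g\le1/(1+z)+\theta/z$ for $a\le z\le1$, and $1-P_2\le2\theta$ for $z>1$. This gives $\langle S_1\rangle\le a\log(1/a)+O(a)$.

For the lower bound, the bracket of $\theta$ grows at rate at most $4\theta^2$. Hence $\mathcal L\theta^{5/4}\le\frac54(a\theta^{1/4}-\frac12\theta^{5/4})$, and stationarity gives $\langle\theta^{5/4}\rangle\le(2a)^{5/4}$. Equation (4) for $P_2$ gives
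$$
2a\big(\langle P_2\rangle-1/n\big)\le2\langle\theta\rangle+8\langle\theta^2\rangle .
$$
Since $\langle P_2\rangle\ge1-2a$, it follows that $\langle\theta\rangle\ge a(1-1/n)-O(a^{5/4})$. Now average the inequality
$$
S_1\ge\theta\log(1/\theta)\ge\theta\log(1/a)-4a^{-1/4}\theta^{5/4}
$$
and let $n\to\infty$. ∎

## 7. Conclusions

For GUE and GOE monitoring, the Kesten process approximates the spectrum whenever $\varepsilon$ is small. In particular, the stationary entropy formula of [1] is asymptotically correct whenever $n\to\infty$ and $nx\to\infty$. The joint law is more sensitive. At fixed $x$, the noise that preserves the trace leaves the explicit correction of Theorem 2. At $x=O(1/n)$, the spectrum has a scaling limit whose stationary entropy connects that formula to purification.

Some questions remain. We have no closed formula for the joint law at general finite $n$ and $x>0$, nor for $\Pi(a,s)$ at $a>0$. Theorem 2 concerns only the stationary state and gives no rate. We also do not claim that the exponent $1/5$ is optimal.

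## Appendix A: Moment Bounds

We prove Lemma 1. Log-convexity of $k\mapsto P_k$ gives $P_jP_{k-j}\le P_1P_{k-1}$ for $1\le j<k$. For $k\ge2$, equation (4) then implies
$$
\mathcal LP_k\le(3k^2+ka/n)P_{k-1}-kaP_k .
$$
Hence
$$
\langle P_k(s)\rangle\le n^{1-k}+3k^2\varepsilon\sup_{u\le s}\langle P_{k-1}(u)\rangle,
$$
and the first claim follows by induction.

For negative powers, the first summand in (4) is $k\sum_{l=0}^k\lambda_i^{-l}\lambda_j^{l-k}$. For both $\lambda$ and $y^a$ this gives
$$
n^{-1}\mathcal Lp_{-k}\le Cp_{-k}-\kappa k\,p_{-k-1}\le Cp_{-k}-\kappa k\,p_{-k}^{1+1/k},
$$
with $C$ depending on $k$ and $x$. The mean of $p_{-k}$ is therefore bounded uniformly in time and in $n$. The same inequality holds for each $y^b$. Together with the bounded mean trace for $b>0$, it gives the tightness used to construct stationary laws.

For positive powers of $y^a$, with $k\ge2$ and $n$ large,
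$$
n^{-1}\mathcal Lp_k\le C(1+p_1)p_{k-1}-\tfrac12\kappa k\,p_k,\qquad n^{-1}\mathcal Lp_1^k\le\kappa k(p_1^{k-1}-p_1^k)+Cn^{-2}p_k .
$$
By Young's inequality, $V=p_k+C'p_1^k$ satisfies $n^{-1}\mathcal LV\le C''-\kappa V/4$ for suitable constants and large $n$. Its stationary mean is thus bounded. Higher moments follow from $p_k^j\le p_{kj}$.

## Appendix B: Identities for the Limiting Density

Put $\ell=c-d\cos\phi$. Then
$$
f_k=\cos k\phi,\qquad\ell^2\,\mu(d\ell)=\frac{\kappa d^2}\pi\sin^2\phi\;d\phi,\qquad\frac1\ell=1+2\sum_{k\ge1}r^k\cos k\phi .
$$
We also have $c=1+1/\kappa$ and $f_1'=-1/d=-\kappa r$. Fourier orthogonality gives
$$
\int\ell^2f_k'f_l'\,d\mu=\frac{\kappa k^2}2\delta_{kl},\qquad\int\ell f_k'\,d\mu=kr^{k-1}f_1',\qquad\int\ell^2f_k''\,d\mu=\kappa k\,\frac{1+(-1)^k}2 .
$$

Next use the two identities
$$
\frac{\ell\ell'}{\ell-\ell'}=\ell'+\frac{\ell'^2}{\ell-\ell'},\qquad \mathrm{p.v.}\!\int_{-1}^1\frac{T_k'(v)\sqrt{1-v^2}}{u-v}\,dv=\pi kT_k(u).
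$$
On the support of $\mu$ they give $\mathrm{p.v.}\!\int\frac{\ell\ell'}{\ell-\ell'}\mu(d\ell')=\kappa(\ell-1)$. This cancels the term of order $n$ in Section 4.1. They also give
$$
\int\ell\ell'\,\frac{f_k'(\ell)-f_k'(\ell')}{\ell-\ell'}\,\mu(d\ell')+\kappa(1-\ell)f_k'(\ell)=-\kappa kf_k(\ell)+\text{const}.
$$
Both sides are polynomials, so the equality holds for all $\ell$. It is the linear term used there.

## Appendix C: Fisher Information and the Upper Edge

*Proof of (11).* Start both the process of Section 4.2 and the rescaled Kesten process from $h_nQ_n$. By Girsanov's theorem, the relative entropy of the first path law with respect to the second, on $[0,\delta]$, is at most $I_\delta=\delta\langle|v|^2\rangle/(2\sigma^2)$.

Let $W=\frac12\log h_n(Y(\delta))-\frac12\log h_n(Y(0))$. Under the second law, $e^W$ has mean $(\sqrt{h_n},\mathcal K_\delta\sqrt{h_n})\le1$. Here $\mathcal K_\delta$ is the Kesten semigroup on $L^2(Q_n)$.

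Under the first law, $W_+$ is integrable by the entropy inequality. Stationarity and truncation of $\log h_n$ then give $\langle W\rangle=0$. A second use of the entropy inequality yields $(\sqrt{h_n},\mathcal K_\delta\sqrt{h_n})\ge e^{-I_\delta}$. For the stationary Kesten process, this implies
$$
\tfrac12\,\mathbb E\Big[\sqrt{h_n(Y(\delta))}-\sqrt{h_n(Y(0))}\Big]^2\le I_\delta .
$$
Divide by $\delta$, let $\delta\to0$ and apply Fatou's lemma.

*The upper edge.* By [18], the reciprocals of the stationary $ny_i^b$ are distributed as the eigenvalues of $\mathsf B\mathsf B^T/(2\beta a)$. Here $\mathsf B$ is bidiagonal, with independent entries
$$
\mathsf B_{ii}\sim\chi_{2\beta b+2+\beta(n-i)},\qquad \mathsf B_{i+1,i}\sim\chi_{\beta(n-i)}.
$$
Take $b=a-2$ and $a=\kappa n$. With probability tending to one, every entry $\chi_k$ lies within $n^{1/4}$ of $\sqrt k$. On this event, $\mathsf B_{ii}\ge c_0\sqrt n$ and $\mathsf B_{i+1,i}\le(1-c_0)\mathsf B_{ii}$ for some $c_0(x)>0$. The least singular value of $\mathsf B$ is then at least $c_0^2\sqrt n$, so $ny_1^{a-2}\le C$.

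Since $\eta$ and $u$ tend to zero in probability, Theorem 1 gives the bound on $Y_1$ used in Lemma 3.

## Appendix D: Loss of Memory

We prove Lemma 4. Consider the linear equation
$$
dA=\Big(\frac n4+a\Big)\Big(\frac{\operatorname{tr}A}n\mathbb 1-A\Big)ds+\frac12\{dH,A\}.
$$
Its trace is a martingale. If $A(0)$ is a density matrix, weighting by $\operatorname{tr}A$ turns $A/\operatorname{tr}A$ into a solution of (1) started from $A(0)$.

At $a=0$ the solution is $\mathsf GA(0)\mathsf G^\dagger$, where $d\mathsf G=\frac12dH\,\mathsf G-\frac18(n-1+\sigma^2)\mathsf G\,ds$ and $\mathsf G(0)=\mathbb 1$. The corresponding flow $\Psi_{u,s}$ is positive, is independent of the past before time $u$, and preserves the trace on average. It therefore contracts the trace norm on average. For $a>0$, Duhamel's formula reads
$$
A(s)=e^{-as}\Psi_{0,s}A(0)+a\int_0^se^{-a(s-u)}\operatorname{tr}A(u)\;\Psi_{u,s}(\mathbb 1/n)\,du .
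$$
Since $\langle|\operatorname{tr}A(u)|\rangle_0$ is nondecreasing, we obtain
$$
\big\langle\|A(s)\|_1-|\operatorname{tr}A(s)|\big\rangle_0\le e^{-as}\big(\|A(0)\|_1-|\operatorname{tr}A(0)|\big). \tag{17}
$$

Let $T\rho$ and $T'\rho'$ be the solutions started from a density matrix $\rho_0$ and from $\mathbb 1/n$, where $T,T'$ are their traces. Put $\Lambda=\log(T/T')$ and $\Delta=\|\rho-\rho'\|_1\le2$.

Apply (17) to $A=T\rho-e^vT'\rho'$ for each real $v$. The right side is at most $2e^{-as}$. For $\Lambda-\Delta/4\le v\le\Lambda$, we have
$$
\|A\|_1-|\operatorname{tr}A|\ge T\big(\Delta-2|1-e^{v-\Lambda}|\big)\ge T\Delta/2 .
$$
Integrating (17) against $dv/(1+v^2)$ therefore gives
$$
\Big\langle\frac{T\Delta^2}{1+\Lambda^2}\Big\rangle_0\le Ce^{-as}.
$$
Under the weight $T$, the process $\Lambda$ has drift $\frac12\sigma^2\operatorname{tr}(\rho-\rho')^2$ and bracket rate $\sigma^2\operatorname{tr}(\rho-\rho')^2$. Both are at most $4$, so $\langle T(1+\Lambda^2)\rangle_0\le C(1+s)^2$. By Cauchy–Schwarz,
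$$
\langle T\Delta\rangle_0\le C(1+s)e^{-as/2}.
$$

Finally, let $\Phi$ be a function of the spectrum. The quantity $\langle T\,\Phi(\rho')\rangle_0$ is linear in $\rho_0$ and invariant under conjugation of $\rho_0$. It therefore equals its value at $\rho_0=\mathbb 1/n$. In other words, under the weight $T$ the spectrum of $\rho'$ has law $\Pi_n(a,s)$.

From every initial state, the spectral law at time $s$ is thus within $C(1+s)e^{-as/2}$ of $\Pi_n(a,s)$. The Markov property proves the lemma.

## References

1. F. Gerbino, P. Le Doussal, G. Giachetti, A. De Luca, *A Dyson Brownian motion model for weak measurements in chaotic quantum systems*, arXiv:2401.00822.
2. Y. Li, X. Chen, M. P. A. Fisher, Phys. Rev. B **98**, 205136 (2018); B. Skinner, J. Ruhman, A. Nahum, Phys. Rev. X **9**, 031009 (2019); M. J. Gullans, D. A. Huse, Phys. Rev. X **10**, 041020 (2020).
3. V. B. Bulchandani, S. L. Sondhi, J. T. Chalker, J. Stat. Phys. **191**, 55 (2024); Z. Xiao, T. Ohtsuki, K. Kawabata, arXiv:2408.16974.
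4. A. De Luca, C. Liu, A. Nahum, T. Zhou, *Universality classes for purification in nonunitary quantum processes*, arXiv:2312.17744.
5. F. Gerbino, D. Kim, G. Giachetti, A. De Luca, X. Turkeshi, *Universal purification dynamics in real non-unitary quantum processes*, arXiv:2603.10751.
6. B. Rider, B. Valkó, *Matrix Dufresne identity*, arXiv:1409.1954.
7. T. Gautié, J.-P. Bouchaud, P. Le Doussal, J. Phys. A **54**, 255201 (2021).
8. T. Assiotis, Z. S. Mirsajjadi, *ISDE with logarithmic interaction and characteristic polynomials*, arXiv:2408.00717; see also arXiv:2605.06429.
9. E. Cépa, D. Lépingle, Probab. Theory Relat. Fields **107**, 429 (1997), and ESAIM Probab. Stat. **5**, 203 (2001); P. Graczyk, J. Małecki, Electron. J. Probab. **19**, no. 119 (2014).
10. H. J. Brascamp, E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).
11. G. W. Anderson, A. Guionnet, O. Zeitouni, *An Introduction to Random Matrices* (Cambridge, 2010), Sec. 4.3.
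12. K. Johansson, Duke Math. J. **91**, 151 (1998).
13. T. Cabanal-Duvillard, Ann. Inst. H. Poincaré Probab. Stat. **37**, 373 (2001); S. Israelsson, Stochastic Process. Appl. **93**, 25 (2001).
14. M. D. Donsker, S. R. S. Varadhan, Comm. Pure Appl. Math. **28**, 1 (1975); V. I. Bogachev, M. Röckner, J. Funct. Anal. **133**, 168 (1995).
15. T. H. Baker, P. J. Forrester, Commun. Math. Phys. **188**, 175 (1997).
16. R. van Handel, arXiv:0709.2216; H. Amini, M. Mirrahimi, P. Rouchon, arXiv:1103.2706; M. Bompais, N. H. Amini, J. P. Garrahan, M. Guţă, arXiv:2601.14023.
17. R. Bhatia, *Matrix Analysis* (Springer, 1997), Ch. III.
18. I. Dumitriu, A. Edelman, J. Math. Phys. **43**, 5830 (2002).
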